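# Time-Varying Trust Can Force Exponential Gain in Unit-Vector Distributed Observers

Claude

*Autonomous unpublished manuscript*

**Abstract—** Resilient leader-follower protocols multiply their link weights by trust and confidence values, and reject the unknown input of the leader with a unit-vector term. For constant weights, the gain of this term only has to match the bound on that input. The worst-case gain is studied here for weights that vary arbitrarily within a fixed band, however narrow. It is governed by the matrix $M=B^TPB$ of the Riccati design. For every stabilizable two-input leader whose $M$ is not a multiple of the identity, a graph with $N$ followers, unit weights and in-degree at most seven is constructed on which the gain must be exponential in $N$. This holds for every linear coupling gain, although the leader's input is constant and all states are reported correctly. If $M$ is a multiple of the identity, the worst-case gain is of order $N$. The same laws hold for more than two inputs when the drift matrix is zero. Upper bounds match both laws on this class of graphs, the first up to a constant in the exponent. Finally, a componentwise sign in an eigenbasis of $M$, together with a large linear gain, is shown to work with any gain above the input bound.

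## I. Introduction

In a multi-agent system (MAS), to trust a neighbor is to give weight to its information. A trust mechanism therefore makes the weights of the network time-varying, even if no link is ever removed. Moghadam and Modares [1] place such a mechanism inside a distributed observer for a leader with an unknown bounded input. The observer has a linear term and a discontinuous unit-vector term, whose gain $\rho$ is meant to overcome that input.

Discontinuous terms of this kind are standard for integrators [2] and for linear agents on undirected [3] and directed [4] graphs. With constant weights, it suffices that $\rho$ be at least the input bound $v_m$, whatever the size of the network. Theorem 3 of [1] keeps this condition for trust-weighted links. Its Lyapunov argument, however, differentiates the neighborhood errors as though the weights were constant. This raises the question of how large $\rho$ has to be when they are not.

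Consensus under time-varying links is usually analyzed through the convex hull of the agents [5], and the perimeter of the hull is used in this way for gathering [6]. Unit-vector and componentwise sign protocols are studied on fixed graphs in [7], and cyclic pursuit under a broadcast signal in [8]. Switching can destabilize linear distributed observers [9], and feedback gains have been examined as a target of attack [10]. We know of no earlier result showing that variation of the weights forces the unit-vector gain to grow with the network.

This paper determines the order of that growth. For leaders with at most two inputs or with zero drift matrix, the worst-case ratio $\rho/v_m$ on unit-weight graphs of in-degree at most seven is $1$, $\Theta(N)$ or $e^{\Theta(N)}$. The exponential case occurs whenever $B^TPB$ has two distinct eigenvalues. The lower bounds come from a polygon of estimates that is held open by small groups of circulating agents. The upper bounds use the standard high-gain reduction to zero dynamics and averages of the support function of the hull, an idea found in [6], [11]. A change to the observer that removes the growth is also given.

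## II. Preliminary

The leader is node $0$ and the followers are nodes $1,\dots,N$. The nominal weight $a_{ij}$ is positive if follower $i$ listens to node $j$, and zero otherwise. Let $a$ be the smallest positive weight and $D=\max_i\sum_j a_{ij}$ the largest in-degree. The graph has *unit weights* if every $a_{ij}$ is $0$ or $1$. Norms are Euclidean.

**Assumption 1.** Every follower is reachable from the leader.

The following fact is used throughout: two absolutely continuous functions have equal derivatives at almost every time at which they coincide. In particular, a finite maximum can be differentiated through any term that attains it. Differential relations are understood almost everywhere.

## III. The Trust-Weighted Observer and Its Vulnerability to Time-Varying Weights

Let the leader be
$$\dot\zeta_0=A\zeta_0+Bv_0,\qquad \zeta_0\in\mathbb R^n,\quad v_0\in\mathbb R^m,\quad \|v_0\|\le v_m,\tag{1}$$
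where $v_0$ is measurable and $v_m>0$.

**Assumption 2.** The pair $(A,B)$ is stabilizable and $B$ has rank $m$.

Let $P>0$ solve $A^TP+PA+I-PBB^TP=0$, and define
$$F=B^TP,\qquad M=FB,\qquad \mu=\lambda_{\min}(M)/\lambda_{\max}(M)\in(0,1].$$
With $r_0=\zeta_0$, $c\ge0$ and $\rho>0$, the observer of [1] is
$$\dot r_i=Ar_i+B\big(cF\eta_i+\rho\,h(F\eta_i)\big),\qquad \eta_i=\sum_{j=0}^N w_{ij}(t)(r_j-r_i),\tag{2}$$
where $h(\sigma)=\sigma/\|\sigma\|$. The sign of $F$ is chosen to make the feedback attractive. The weights are $w_{i0}=a_{i0}$ and $w_{ij}=C_j(t)T_{ij}(t)a_{ij}$, where $C_j$ is the confidence of agent $j$ and $T_{ij}$ is the trust of $i$ in $j$.

Solutions are taken in the sense of Filippov. The map $(r_i)\mapsto(F\eta_i)$ is onto, so this amounts to letting $h(0)$ be the closed unit ball.

**Assumption 3.** The signals $C_jT_{ij}$ are measurable and take values in $[1-\delta,1]$, where $0<\delta<1$.

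Set $e_i=r_i-\zeta_0$ and $y_i=Fe_i$. Then $y_0=0$ and
$$\dot y_i=M(c\sigma_i+\rho u_i-v_0)+d_i,\qquad \sigma_i=\sum_j w_{ij}(y_j-y_i),\tag{3}$$
with $u_i\in h(\sigma_i)$ and $d_i=FAe_i$.

**Definition 1.** The observer **tracks globally** if $e_i\to0$ for every $i$, all admissible weights and inputs, and all solutions. It **tracks locally** if this holds for all solutions whose initial errors lie in some fixed neighborhood of zero.

**Lemma 1.** The remaining coordinate $z_i=e_i-BM^{-1}y_i$ obeys a linear equation driven only by $y_i$. There is a constant $K_0$, depending only on $A$ and $B$, such that
$$\tfrac{d}{dt}\,z_i^TPz_i\le-\|z_i\|^2+K_0\|z_i\|\|y_i\|,\tag{4}$$
$$\|e_i(t)\|\le K_0\Big(\|z_i(t_0)\|+\sup_{t_0\le s\le t}\|y_i(s)\|\Big).\tag{5}$$

*Proof.* Let $\Pi=I-BM^{-1}F$. Since $\Pi B=0$, one has $\dot z_i=\Pi A(z_i+BM^{-1}y_i)$. Since $Fz_i=0$, one has $z_i^TP\Pi=z_i^TP$, and the Riccati equation gives $2z_i^TPAz_i=-\|z_i\|^2$. This proves (4), and (5) follows by integration. ∎

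The main result is the following.

**Theorem 1.** There is an absolute constant $K$ with the following property. Let Assumption 2 hold, with either $m=2$, or $m\ge2$ and $A=0$. Let $0<\delta<1$, put $\chi=\mu(1-\mu)$, and define
$$\Gamma=\begin{cases}\dfrac{1}{1-\mu}\,e^{\delta\chi N/K}&\text{if }\mu<1\text{ and }N\ge K/(\delta\chi),\\[2mm] \delta N/K&\text{if }\mu=1\text{ and }N\ge K/\delta.\end{cases}$$
In either case there is a graph with $N$ followers, unit weights and $D\le7$, satisfying Assumption 1, on which (2) does not track locally for any $\rho\le\Gamma v_m$ and any $c\ge0$.

The failure can be produced with all $C_j\equiv1$, or on such a graph with all $T_{ij}\equiv1$. If $\mu<1$, the leader's input can be taken constant.

*Proof.* See Appendix A. ∎

**Remark 1.** Every agent in Theorem 1 obeys (2) and reports its true estimate. An attacker that can only lower confidence values, each by at most $\delta$, can therefore prevent tracking. Higher connectivity does not remove the effect. Replacing each follower by $k$ identical copies, and each link between followers by $k^2$ links of weight $1/k$, preserves the solution. It also gives every unpinned follower $k$ disjoint paths from the leader.

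**Remark 2.** Trust and confidence are treated as arbitrary signals, as they are in the Lyapunov step of [1]. It is not claimed that the particular filters of [1] generate the harmful signals without an attacker. The proof exhibits nonconvergent solutions of arbitrarily small amplitude, and does not assert that they are attracting. The constant $K$ is large and has not been optimized.

## IV. Sufficient Gains and the Proposed Mitigation

### A. Global tracking

**Theorem 2.** Let Assumptions 1–3 hold. The observer (2) tracks globally for all sufficiently large $c$ in each of the following cases:

1. $m=1$ and $\rho>v_m$;
2. $\mu=1$ and $\rho>(4N/\pi)v_m$;
3. $\rho>2\sqrt m\,q^Nv_m$, where $q=1+D/((1-\delta)a)$.

The required $c$ may depend on the graph.

*Proof.* See Appendix B. ∎

Let $\rho^*(N)$ be the infimum of the gains $\rho$ for which (2) tracks globally, for a suitable $c$, on every unit-weight graph with $N$ followers and $D\le7$ that satisfies Assumption 1.

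**Corollary 1.** Fix $\delta\in(0,1)$ and a pair $(A,B)$ satisfying Assumption 2, with $m\le2$ or $A=0$. As $N\to\infty$,
$$\frac{\rho^*(N)}{v_m}=\begin{cases}1&\text{if }m=1,\\ \Theta(N)&\text{if }m\ge2\text{ and }\mu=1,\\ e^{\Theta(N)}&\text{if }\mu<1.\end{cases}$$

*Proof.* Theorems 1 and 2 give everything except $\rho^*\ge v_m$ for $m=1$. Let $\rho<v_m$ and $v_0\equiv v_m$. If all errors tended to zero, (3) would give $\dot y_i\le M(\rho-v_m)+o(1)$, a contradiction. ∎

### B. The onset of exponential growth

For two inputs, the dependence on $\mu$ can also be matched, by a local bound that involves neither the graph nor $\delta$.

**Theorem 3.** Let Assumptions 1–3 hold and let $m=2$. The observer (2) tracks locally for every $c\ge0$ if
$$\frac{\rho}{v_m}>\frac{48}{\mu}\min\Big\{N,\frac1{1-\mu}\Big\}\exp\Big(\frac{32}{\mu}\Big(1+2N\ln\frac1\mu\Big)\Big).\tag{6}$$

*Proof.* See Appendix C. ∎

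**Remark 3.** Fix $\delta$, and let $m=2$ and $1/2\le\mu<1$. A gain of order $Nv_m$ gives local tracking as long as $(1-\mu)N$ is bounded. Once $(1-\mu)N$ is large, Theorems 1 and 3 show that the worst-case gain for local tracking is $v_m(1-\mu)^{-1}e^{\Theta((1-\mu)N)}$, uniformly in $\mu$.

### C. A gain independent of the network

Let $Q$ be an orthogonal matrix such that $Q^TMQ$ is diagonal. Let $\operatorname{sgn}$ act componentwise, with $\operatorname{sgn}0=[-1,1]$.

**Theorem 4.** Let Assumptions 1–3 hold, and replace $h(\sigma)$ in (2) by $Q\operatorname{sgn}(Q^T\sigma)$. For every $\rho>v_m$, the observer tracks globally for all sufficiently large $c$.

*Proof.* See Appendix B. ∎

Componentwise signs are classical [2], [7]. The basis $Q$ makes each component of (3) obey a maximum principle, up to the term $d_i$. The discontinuous term then has norm at most $\sqrt m\,\rho$ for every $N$.

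## V. Illustrative Example

Let $A=0$ and $B=\operatorname{diag}(1,\mu)$, so that $F=I$ and $M=B$.

If $\mu=1$, each estimate moves straight toward a weighted average of its neighbors. Only the leader can then enlarge the convex hull, and $\rho>4Nv_m/\pi$ suffices.

If $\mu=1/2$, an estimate that aims along $(1,1)$ moves along $(2,1)$, so it can leave the hull. This deflection vanishes only along the coordinate axes. The construction in Appendix A spends $O(1/\delta)$ agents on each halving of the angle to an axis, and needs the leader's motion only at the smallest angle. A leader input of size $\rho e^{-\Omega(\delta N)}$ is therefore enough to prevent tracking.

With the componentwise sign, $\rho>v_m$ suffices in both cases.

## VI. Conclusion

The gain condition $\rho\ge v_m$ does not carry over from constant to time-varying weights, however narrow their band. For leaders with two inputs, or with more inputs and zero drift matrix, the worst-case gain on unit-weight graphs of in-degree at most seven is linear in $N$ if $B^TPB$ is a multiple of the identity, and exponential otherwise. A componentwise sign in an eigenbasis of that matrix removes the growth. Lower bounds for $m\ge3$ with a general drift matrix, and for a single falsified confidence value, remain open.

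## Appendix A: Proof of Theorem 1

Fix $\theta>0$, with $\theta\le1/80$ if $\mu=1$ and $\theta\le\chi/80$ if $\mu<1$. Its value is chosen in Step 5.

**Step 1: Normalization.** Choose orthonormal input coordinates in which $M$ acts on the first coordinate plane as $\lambda_{\max}\bar M$, where $\bar M=\operatorname{diag}(1,\mu)$. All $y_i$ and $v_0$ will lie in this plane. This is consistent with (3), because either $m=2$ or $d_i=0$.

Measure time in units of $\kappa$, and $y_i$ in units of $\kappa\rho\lambda_{\max}$, where $\kappa>0$ is small. Let $J$ be the counterclockwise rotation by $\pi/2$.

- If $\mu<1$, put $x_i=y_i$, $v_0=\rho\theta\bar M^{-1}(1,1)^T$ and $b(x)=\theta(1,1)^T$.
- If $\mu=1$, put $x_i=e^{-3\theta Jt}y_i$, $v_0=\rho\theta e^{3\theta Jt}(0,7)^T$ and $b(x)=\theta\big((0,7)^T+3Jx\big)$.

In both cases $\|v_0\|\le7\theta\rho/\mu$, and (3) becomes
$$\dot x_i=\bar M(\bar c\sigma_i+u_i)-b_i,\qquad \sigma_i=\sum_jw_{ij}(x_j-x_i),\quad u_i\in h(\sigma_i).\tag{7}$$
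Here $\bar c=c\kappa\lambda_{\max}$. The difference $b_i-b(x_i)$ comes from $d_i$ and is a continuous function of $(t,x_i,z_i)$.

Each agent will start with $z_i=0$ and remain in $\|x_i\|\le3$. By (5), its error is then $O(\kappa)$ at all times. For all small $\kappa$, therefore,
$$\bar c\le1,\qquad \|b_i-b(x_i)\|<\theta/20.\tag{8}$$

**Step 2: Outward motion at two corners.** Consider the triangle with vertices $0$, $X_1=(-2,-1)$ and $X_2=(-1,-1)$. The cone of outer normals at $X_1$ is generated by $(-1,2)$ and $(0,-1)$. At $X_2$ it is generated by $(0,-1)$ and $(1,-1)$.

For $\nu=(\nu_1,\nu_2)=(\cos\varphi,\sin\varphi)$, let $\xi\perp\nu$ be a unit vector with $\langle\nu,\bar M\xi\rangle\ge0$. Put
$$k_1=\langle\nu,\bar M\xi\rangle=(1-\mu)|\nu_1\nu_2|,\qquad k_2=\langle\nu,\bar M\nu\rangle\in[\mu,1],$$
$$g(\varphi)=\tfrac14\big(\chi|\nu_1\nu_2|+\theta\big)\le\mu/5 .$$
Within distance $1/30$ of the triangle,
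$$\|b_i\|\le8\theta\le\mu/9.\tag{9}$$
We claim that if $\nu$ is an outer normal at $X_l$ and $\|x_i-X_l\|\le1/30$, then
$$k_1-\langle\nu,b_i\rangle\ge g(\varphi).\tag{10}$$

For $\mu=1$, one has $b(X_1)=\theta(3,1)^T$ and $b(X_2)=\theta(3,4)^T$. Testing the generators of the cones gives $-\langle\nu,b(X_l)\rangle\ge\theta/\sqrt5$. The left side of (10) is thus at least $\theta(1/\sqrt5-1/10-1/20)>\theta/4$.

For $\mu<1$, it suffices by (8) to show that
$$k_1-\theta(\nu_1+\nu_2)\ge(k_1+\theta)/2 .$$
This is clear if $\nu_1+\nu_2\le-1/2$. Otherwise $|\nu_1+\nu_2|<1/2$, since $\nu_1+\nu_2\le1/\sqrt5$ on both cones. Then $|\nu_1\nu_2|>3/8$, so $k_1\ge2\theta$, and the inequality holds again.

**Step 3: The polygon.** Let
$$k=\Big\lceil\frac{400}{\delta}\int_0^{2\pi}\frac{d\varphi}{g(\varphi)}\Big\rceil,\qquad \ell=\frac1{300k}.$$
At each of $X_1$ and $X_2$, divide the range of normal angles at points $\varphi_0<\dots<\varphi_k$ into pieces with equal values of $\int d\varphi/g$. This value is at most $\delta/400$. Since $|g'|\le1$, the function $\ln g$ varies by at most $1/400$ on each piece. Hence
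$$\varphi_j-\varphi_{j-1}\le\frac{\delta}{200}\,g\Big(\frac{\varphi_{j-1}+\varphi_j}{2}\Big).\tag{11}$$

Cut off the corner by the convex chain of $k+1$ edges of length $\ell$ with outer normal angles $\varphi_0,\dots,\varphi_k$. The chain is translated so that its first and last edges lie on the sides of the triangle. The sines of both corner angles exceed $1/4$, so the chain lies within $4(k+1)\ell<1/60$ of the corner.

Each of the three remaining straight segments is longer than $0.9$, and so longer than $\ell/\delta$. It can therefore be divided into equal edges with length in $[(1-\delta)\ell,\ell]$. The resulting polygon has $O(k)$ vertices. The $2k$ inner vertices of the two chains are called *bent*, and the other nonzero vertices *straight*.

Place the leader at $0$ and a follower at every other vertex, and let each follower listen to its two adjacent vertices. These followers will stay at rest. By (7) and (9), it suffices for this that $\sigma_i=0$, because then $u_i=\bar M^{-1}b_i$ is allowed.

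At a straight vertex, give weight $1$ to the nearer neighbor, and give the farther one the ratio of the shorter distance to the longer. These weights lie in $[1-\delta,1]$ and give $\sigma_i=0$. Both links from the leader have weight $1$.

**Step 4: Holding a bent vertex.** Fix a bent vertex. Let $\nu$ bisect the normals of its edges, and let $\xi,k_1,k_2,g$ correspond to $\nu$. Its neighbors are at $o\pm L\xi$ and the vertex is at $o+\beta\nu$, for some point $o$ and some $L\le\ell$. The ratio $\beta/L$ is the tangent of half the turning angle, so (11) gives $\beta\le\delta gL/200$. Put
$$w=2-\delta,\qquad H=(w+5)\beta,\qquad \tau=2H/g\le0.07\,\delta L.\tag{12}$$
The weights $w/2\pm\omega$ on the neighbors $o\pm L\xi$ are admissible when $|\omega|\le\delta/2$. For an agent at $x$, they contribute $w(o-x)+2\omega L\xi$ to $\sigma$.

Add five followers, called *runners*, each listening only to these two neighbors. Write the position of a runner as $o+s\xi+\gamma\nu$. It repeats a cycle of length $5\tau$ that starts and ends at $o$.

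*First part of the cycle, $0\le t\le2\tau$.* We impose the height
$$\gamma(t)=\tfrac g2\min\{t,\,2\tau-t\},$$
whose maximum is $H$. For an angle $\psi\in[g/4,\pi/2]$, take
$$\omega=\frac{w(s+\gamma\cot\psi)}{2L}.\tag{13}$$
Then $\sigma=w\gamma(\xi\cot\psi-\nu)$ and $u=\xi\cos\psi-\nu\sin\psi$. The component along $\nu$ of the right side of (7) is
$$\Phi(\psi)=k_1\cos\psi-k_2\sin\psi+\bar cw\gamma(k_1\cot\psi-k_2)-\langle\nu,b_i\rangle .$$
This function is strictly decreasing. By (8)–(10) and $\tau<1/300$,
$$\Phi(g/4)\ge g-\frac{g^2}{32}-\frac g4-g\tau>\frac g2,\qquad \Phi(\pi/2)\le-\frac{8\mu}9<-\frac g2 .$$
So the equation $\Phi(\psi)=\dot\gamma=\pm g/2$ has a unique root, which is continuous in $(t,s,z_i)$ on each of $[0,\tau]$ and $[\tau,2\tau]$. With this root inserted, Peano's theorem solves the equations for $s$ and $z_i$. The following bounds keep the solution in the region where (8)–(10) hold, so it extends to time $2\tau$.

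One has $\|\sigma\|\le2H/\sin(g/4)\le5\tau<1/9$. Applying $\bar M^{-1}$ to $\dot s\,\xi=\bar M(\bar c\sigma+u)-b_i-\dot\gamma\nu$ gives
$$|\dot s|\,\|\bar M^{-1}\xi\|\le\tfrac19+1+\tfrac19+\tfrac1{10}\le\tfrac43 .$$
Consequently,
$$|s|\le|s|\,\|\bar M^{-1}\xi\|\le 8\tau/3.\tag{14}$$
The runner thus stays within $3\tau<\ell$ of $o$, and so within $1/30$ of the corner.

*Second part of the cycle, $2\tau\le t\le5\tau$.* The runner returns to $o$ at constant velocity with $\gamma=0$. The choice (13) now gives $\sigma=0$. By (9) and (14), the required input satisfies
$$\|u\|=\|\bar M^{-1}(\dot s\,\xi+b_i)\|\le\tfrac89+\tfrac19=1,$$
so this motion solves (7).

In both parts the weights are admissible, because
$$|\omega|\le\frac{8\tau/3+4H/g}{L}=\frac{14\tau}{3L}<\frac\delta2 .$$

Start the cycles of the five runners at times $-\tau,0,\tau,2\tau,3\tau$, each runner resting at $o$ until its turn. The motion before time $0$ only defines the initial state. At every $t\ge0$, one height is rising and one is falling, and $\sum_j\gamma_j=H$.

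Finally, let the follower at the bent vertex also listen to its five runners, with weight $1$. Its neighborhood error is
$$\Big(2\omega L+\sum_js_j\Big)\xi+\big(H-(w+5)\beta\big)\nu .$$
This vanishes for $\omega=-\sum_js_j/(2L)$. By (12) and (14), $|\omega|\le20\tau/(3L)<\delta/2$.

Carrying out this step at every bent vertex gives a solution of (7) for all $t\ge0$, with admissible weights. At each nonzero vertex of the polygon, $\|Fe_i\|$ is a positive constant. All errors are $O(\kappa)$ and $\kappa$ is arbitrarily small, so local tracking fails. The input is admissible whenever $\rho\le\mu v_m/(7\theta)$.

**Step 5: Counting agents.** The graph has unit weights and in-degree at most seven, and satisfies Assumption 1. Its weights can be read as trust values with $C_j\equiv1$.

To use confidence values instead, note that every link whose weight differs from $1$ leaves a follower at rest. Insert in each such link a relay that listens only to that follower, rests at the same point, and broadcasts the required weight as its confidence. This at most triples the number of followers.

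If $\mu=1$, then $\int_0^{2\pi}d\varphi/g=8\pi/\theta$. If $\mu<1$, then
$$\int_0^{2\pi}\frac{d\varphi}{g}\le32\int_0^1\frac{d\varphi}{\chi\varphi/2+\theta}\le\frac{64}{\chi}\ln\frac\chi\theta .$$
The number of followers is therefore at most $K_1/(\delta\theta)$ or $K_1\ln(\chi/\theta)/(\delta\chi)$, respectively, with $K_1$ absolute. Take $K=80K_1$ and
$$\theta=\frac{K_1}{\delta N}\quad(\mu=1),\qquad \theta=\chi e^{-\delta\chi N/K_1}\quad(\mu<1).$$
The hypotheses on $N$ give both the restrictions on $\theta$ and the inequality $\mu/(7\theta)\ge\Gamma$. To reach exactly $N$ followers, add agents that listen only to the leader and have zero error. ∎

## Appendix B: Proofs of Theorems 2 and 4

An orthogonal change of input coordinates makes $M=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $Q=I$. In each case it suffices to show that all $y_i$ vanish after a finite time, since (4) then gives $e_i\to0$.

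**A common estimate.** Let $l_i$ be the graph distance from the leader to $i$, and put $\pi_i=1-q^{-l_i}$. Then $\pi_0=0$, and $\pi_i\in[1/2,1]$ for followers. Each follower has a neighbor at distance $l_i-1$, so
$$\sum_jw_{ij}(\pi_j-\pi_i)\le-(1-\delta)a(q-1)q^{-l_i}+D(q^{-l_i}-q^{-N})=-Dq^{-N}.$$

Let $V=\max_{i\ge1,\,k}|y_{ik}|/\pi_i$. Suppose $y_{ik}=V\pi_i>0$; the negative case is symmetric. Then $\sigma_{ik}\le-Dq^{-N}V$ and $\|\sigma_i\|\le2\sqrt m\,DV$. For either discontinuous term, it follows that
$$\pi_i\dot V\le\lambda_k\Big(-cDq^{-N}V-\frac{\rho q^{-N}}{2\sqrt m}+v_m\Big)+\|d_i\|.\tag{15}$$

Put $Z=\max_i(z_i^TPz_i)^{1/2}$. By (4) and (15), there are positive constants $k_0$ and $K_2$, independent of $c$, such that
$$\dot V\le-ck_0V+K_2(V+Z+v_m),\qquad \dot Z\le-k_0Z+K_2V.$$
The comparison system has nonnegative off-diagonal entries. For large $c$ it is stable, with an equilibrium of size $O(1/c)$. Thus, for any $d>0$ and all sufficiently large $c$, every solution eventually satisfies $\|d_i\|\le d$. Below, $d$ is chosen small and only these later times are considered.

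**Case 3 of Theorem 2.** The right side of (15) is bounded above by a negative constant while $V>0$. Hence $V$ reaches zero and stays there.

**Case 1 of Theorem 2, and Theorem 4.** Fix $k$ and suppose $Y=\max_{i\ge0}y_{ik}>0$. By Assumption 1, some maximizing agent has a neighbor that is not maximizing. For this agent $\sigma_{ik}<0$, so
$$\dot Y\le\lambda_k(v_m-\rho)+d<0.$$
The minimum is treated in the same way.

**Case 2 of Theorem 2.** Let $S(p)=\max_{i\ge0}\langle p,y_i\rangle$. For a vertex $x$ of the convex hull of $y_0,\dots,y_N$, let $\mathcal K_x=\{p:S(p)=\langle p,x\rangle\}$. These cones partition $\mathbb R^m$ up to a null set.

If $x\ne0$, Assumption 1 gives an agent $i(x)$ at $x$ that has a neighbor elsewhere. Then $\langle p,\sigma_{i(x)}\rangle<0$ in the interior of $\mathcal K_x$. For $p$ in that interior,
$$\|u_{i(x)}\|=1,\qquad\langle p,u_{i(x)}\rangle<0,\qquad \dot S(p)=\langle p,\dot y_{i(x)}\rangle.\tag{16}$$
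This holds for any $M$.

Now let $M=\lambda I$, let $p$ be a standard Gaussian vector, and put $W=\mathbb E\,S(p)$. This function is Lipschitz in $y$ and positive unless $y=0$. Let $\gamma_x$ be the probability of $\mathcal K_x$. If $y\ne0$, the set $\{S=0\}$ lies in a half-space. Hence $\sum_{x\ne0}\gamma_x\ge1/2$, and so $\sum_{x\ne0}\gamma_x^2\ge1/(4N)$.

The variable $-\langle p,u_{i(x)}\rangle$ is nonnegative on $\mathcal K_x$ and has density at most $1/\sqrt{2\pi}$. Therefore
$$\mathbb E\big[-\langle p,u_{i(x)}\rangle\mathbf 1_{\mathcal K_x}\big]\ge\int_0^\infty\Big(\gamma_x-\frac s{\sqrt{2\pi}}\Big)^{+}ds=\sqrt{\frac\pi2}\,\gamma_x^2 .$$
The linear term of (3) contributes a nonpositive amount to $\dot W$. The leader contributes at most $\lambda\,\mathbb E\langle p,-v_0\rangle^+\le\lambda v_m/\sqrt{2\pi}$. Thus, while $y\ne0$,
$$\dot W\le\frac{\lambda}{\sqrt{2\pi}}\Big(v_m-\frac{\pi\rho}{4N}\Big)+\sqrt m\,d,$$
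which is a negative constant for small $d$. ∎

## Appendix C: Proof of Theorem 3

Write $M=\lambda_{\max}\bar M$ with $\bar M=\operatorname{diag}(1,\mu)$, and put
$$\Lambda=\ln\frac1\mu,\qquad r=\max\Big\{1-\mu,\frac1N\Big\},\qquad E=16N(\Lambda+r),\qquad T=\frac{2E}\mu .$$
Consider the eight segments $p(s)=(\pm1,\pm e^s)$ and $p(s)=(\pm e^s,\pm1)$, with $0\le s\le T$. With $S$ as in Appendix B, let $U$ be the sum of $\int_0^TS(p(s))\,ds$ over these segments. The function $U$ is Lipschitz, positively homogeneous and positive for $y\ne0$. It is therefore comparable to $\max_i\|y_i\|$.

Let $y\ne0$. Each cone $\mathcal K_x$ with $x\ne0$ meets each segment in a parameter interval. There are at most $8N$ such intervals. Their total length is at least $4T$, because $S(p(s))+S(-p(s))>0$ for all but finitely many $s$.

Fix one interval $I$. By (16),
$$f(s)=-\langle p(s),u_{i(x)}\rangle=\alpha+\beta e^s\ge0\ \text{ on }I,\qquad \alpha^2+\beta^2=1 .$$
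The unit-vector term lowers $S(p(s))$ at the rate $\lambda_{\max}\rho\tilde f(s)$, where $\tilde f(s)=-\langle p(s),\bar Mu_{i(x)}\rangle$. Depending on the segment,
$$\tilde f(s)=f(s-\Lambda)=\mu f(s)+(1-\mu)\alpha\quad\text{or}\quad \tilde f(s)=\mu f(s+\Lambda)=f(s)-(1-\mu)\alpha .$$
In both cases $\tilde f\ge-r$ on $I$.

Suppose that $s$ is at distance at least $\Lambda+r$ from both ends of $I$, and let $s'=s\pm\Lambda$. On $[s'-r,s'+r]\subset I$, both $f$ and $e^{-s}f$ are monotone and nonnegative. Their slopes there have magnitude at least $|\beta|$ and $|\alpha|e^{-s'-1}$, respectively. Hence
$$f(s')\ge r\max\{|\beta|,|\alpha|/e\}\ge r/4,$$
and so $\tilde f(s)\ge\mu r/4$.

The remaining points of all the intervals have total length at most $E$. It follows that
$$\sum_I\int_I\tilde f\,ds\ge(4T-E)\frac{\mu r}4-rE\ge\frac{\mu rT}{4}.$$
Since $\|p(s)\|\le\sqrt2\,e^T$, equations (3) and (16) give
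$$\dot U\le\lambda_{\max}T\Big(12e^T(v_m+\varepsilon)-\frac{\rho\mu r}{4}\Big),\qquad \varepsilon=\max_i\Big(c\|\sigma_i\|+\frac{\|d_i\|}{\lambda_{\max}}\Big).$$

Because $r\le\Lambda+1/N$, one has $T\le32(1+2N\Lambda)/\mu$. So (6) implies $\rho\mu r>48e^Tv_m$. Moreover, $\varepsilon$ is at most a constant times $\max_i\|e_i\|$, uniformly over admissible weights. There is thus a neighborhood of $e=0$ in which $\dot U$ is below a negative constant whenever $y\ne0$.

In this neighborhood $U$ does not increase, so by (5) a solution with sufficiently small initial errors never leaves it. Hence $y$ vanishes after a finite time, and (4) gives $e_i\to0$. ∎
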